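# Repairing Value Functions in Changing Environments: A Tight Quadratic Bound for All Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of an environment must be re-examined after a change if its obsolete value function is still available. Suppose that the change affects the optimal values of $k$ states, and that we know neither these states nor $k$. First, we show that on a known dependency graph of bounded degree it is enough to inspect the modified states and $O(k^2)$ others. The bound holds for every supremum norm contraction, and it depends neither on the number of states nor on the discount factor. It extends to approximate value functions and to learning from samples. Next, we prove that $\Omega(k^2/\log^2 k)$ inspections are necessary, both for Markov chains with polynomial horizon and for deterministic two-player games with logarithmic horizon. Then, we show that methods which only evaluate a general contraction, as asynchronous value iteration does, need superpolynomially many evaluations. Finally, two cases are presented in which the repair is also computationally efficient.

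**Keywords:** Markov decision processes, stochastic games, changing environments, contraction mappings, warm start, query complexity

## 1. Introduction

Many problems of sequential decision making are solved by computing the fixed point of a supremum norm contraction. This is the case for discounted Markov decision processes (MDPs) and policy evaluation (Bertsekas and Tsitsiklis, 1996), as well as for zero-sum stochastic games (Shapley, 1953). The optimal value function satisfies

$$V^*(x)=F_x(V^*)\qquad\text{for every state }x,$$

where the rule $F_x$ describes the costs and transitions at $x$. When a machine breaks down or a job is canceled, some rules change and the stored value function becomes obsolete.

Csáji and Monostori (2008) studied reinforcement learning (RL) in this situation. They bounded the distance that the optimal value function can move, and they proved an approximate convergence theorem for iterations driven by time-dependent contractions. One of their motivations was an observation from scheduling: it was much cheaper to continue from the obsolete value function than to start again. Their supremum norm bounds do not measure this saving, since they cannot distinguish a change that affects two states from one that affects all of them.

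We ask how the cost of repair depends on the number $k$ of values that really change. The difficulty is that favorable and unfavorable changes can cancel each other. A method that has seen only one of them may spread a false correction over a huge region. Searching the whole neighborhood of the modified states avoids this mistake, but its cost is exponential. We show that the right answer is quadratic.

Our contributions are the following.

1. For every supremum norm contraction, the value function can be repaired by inspecting the modified states and at most $(d+1)k(k+1)/2$ others, where $d$ bounds the number of predecessors of the affected states (Theorem 7). Neither monotonicity nor convexity is needed. This gives a sample complexity bound for relearning MDPs and zero-sum games that is only logarithmic in the number of states (Corollary 8).

2. The exponent two is optimal, even for randomized algorithms, constant degrees and constant accuracy (Theorem 10).

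3. No method that accesses a general contraction only through backups can have a cost polynomial in $k$, the degrees and the horizon (Theorem 11).

4. For policy evaluation the quadratic bound is attained in polynomial time (Proposition 12). For MDPs with a short horizon a nearly linear cost is possible (Proposition 13), so the presence of a second player squares the cost of repair.

Theorem 7 counts accesses to the environment. Its algorithm may need exponential time between accesses, and we leave open whether this can be avoided for explicitly given games.

## 2. Definitions and Preliminaries

Throughout, $\mathbb X$ is a set of $n$ states and $\|\cdot\|$ is the supremum norm.

**Definition 1** *A local contraction consists of a factor $\alpha\in[0,1)$, sets $N(x)\subseteq\mathbb X$, and rules $F_x:\mathbb R^{\mathbb X}\to\mathbb R$ such that*

$$|F_x(U)-F_x(V)|\le\alpha\max_{y\in N(x)}|U(y)-V(y)|.\tag{1}$$

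*If $y\in N(x)$, then $x$ is a predecessor of $y$. The horizon is $H=1/(1-\alpha)$.*

A maximum over the empty set is zero. The Bellman operator of an MDP,

$$F_x(V)=\min_a\Big[g(x,a)+\alpha\sum_y p(y\,|\,x,a)V(y)\Big],$$

is a local contraction if $N(x)$ contains the possible successors of $x$. In a turn-based game some states maximize instead. In a game with simultaneous moves the minimum is replaced by the value of a matrix game.

We write $V^*$ for the unique fixed point of $F$ and $r_U(x)=|F_x(U)-U(x)|$ for the residual of a function $U$. By the triangle inequality,

$$\|U-V^*\|\le H\|r_U\|\qquad\text{and}\qquad\|r_U\|\le2\|U-V^*\|.\tag{2}$$

**Definition 2** *An instance consists of a local contraction $F$, an obsolete value function $J$, a set $C$ of modified states and a tolerance $\theta\ge0$, such that $r_J(x)\le\theta$ for all $x\notin C$. For a function $U$, let $D(U)=\{x:U(x)\ne J(x)\}$. We call $U$ a repair if $\|r_U\|\le\theta$, and we call $|D(U)|$ its size.*

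Instances arise as follows. Let $J$ be within $\eta$ of the fixed point of an earlier contraction that agrees with $F$ outside $C$. By (2), we obtain an instance with $\theta=2\eta$. If $|J(x)-V^*(x)|>\eta$ at only $k$ states, then replacing $J$ by $V^*$ at these states gives a repair of size $k$. For $\theta=0$ the only repair is $V^*$, and its size is the number of values that have changed.

**Definition 3** *A probe of state $x$ reveals the rule $F_x$. A backup at $x$ reveals the number $F_x(U)$ for one function $U$ chosen by the algorithm.*

**Assumption 1** *The algorithm knows $J$, $C$, $\theta$, $\alpha$ and the sets $N(x)$. It has no other advance information about the rules or the repairs.*

Thus the agent knows which moves are conceivable and where the change took place, and it has kept its value function but not a model. In an MDP, a probe reveals the costs and transition probabilities of one state.

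## 3. Known Bounds for Replanning

### 3.1 Earlier Results

The closest result is due to Ramalingam and Reps (1996). They update shortest paths, and more generally the fixed points of strict weakly superior functions, in time nearly linear in the size of the affected part of the graph. Incremental heuristic search builds on their method (Koenig et al., 2004). It processes states in the order of their values and does not cover the averaging in a Bellman equation.

For MDPs, prioritized sweeping (Moore and Atkeson, 1993) and the replanning framework of Hou et al. (2014) reuse old values successfully in experiments. In the worst case, Papadimitriou and Peng (2023) showed under the strong exponential time hypothesis that modifying one state-action pair can require nearly linear time in the number of states.

Feng et al. (2019) studied RL with an approximate prior model, and Golowich and Moitra (2022) studied it with predicted action values. Bhattacharya et al. (2023) compete with the smallest possible change of a solution to a packing-covering program, but they count changes rather than accesses. Chen et al. (2024) approximate the fixed point of any supremum norm contraction with polynomially many evaluations in $n$ and the logarithm of the accuracy. Like our general result, theirs does not come with a polynomial running time.

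For general contractions, the best bound independent of $n$ that we know is the elementary one. If $\theta=0$, every affected state is within distance $k$ of $C$, and the effect of the change decays by a factor of $\alpha$ per step. It therefore suffices to probe $|C|\,(d+1)^{O(\min\{k,\,H\log(1/\varepsilon)\})}$ states for relative accuracy $\varepsilon$, when all states have at most $d$ predecessors.

### 3.2 A Pathological Example

Exponential behavior occurs even if only two values change. Let $H\ge8$ be an integer. State $u$ pays $g_u$ and terminates. State $v$ pays $g_v$ and loops. State $h$ moves to $u$ or $v$ with equal probability, and it is the root of a binary tree of depth $H-1$ whose other states move to their parents. All remaining costs are zero.

Change $(g_u,g_v)$ from $(0,1/H)$ to $(1,0)$. The values of $u$ and $v$ are exchanged, and every other value stays the same. Now apply prioritized sweeping, which updates a state of largest residual. It corrects $u$ first. A false correction then travels through the tree with residuals of at least $\alpha^H/2>1/H$, while the residual of $v$ is $1/H$. All $2^H-1$ states of the tree are overwritten before $v$ is corrected.

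## 4. Value Function Repair for General Contractions

The proofs of all numbered statements are given in the appendix.

### 4.1 Admissible Functions

The algorithm maintains a set $A$ of suspected states and probes

$$S(A)=C\cup A\cup\{x:N(x)\cap A\neq\emptyset\}.$$

Put

$$\mu_A(U)=\max_{x\notin A}|U(x)-J(x)|\qquad\text{and}\qquad\tau=2H\theta.$$

Many functions satisfy the equations on $S(A)$, since they may assume arbitrary changes at states that have not been probed. A real change, however, needs a cause. Outside $A$, it must be largest at a modified state or next to $A$.

**Definition 4** *A function $U$ is $A$-admissible if*

1. *$r_U(x)\le\theta$ for all $x\in S(A)$, and*
2. *either $\mu_A(U)\le\tau$, or $|U(x)-J(x)|=\mu_A(U)$ for some $x\in S(A)\setminus A$.*

Admissibility depends only on the rules of $S(A)$.

**Lemma 5** *Every repair is $A$-admissible for every $A$.*

The key observation is that two admissible explanations of a change must overlap.

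**Lemma 6** *If $U$ and $U'$ are $A$-admissible and $\mu_A(U)>\tau$, then $D(U)\cap D(U')$ contains a state outside $A$.*

Consequently, even a wrong explanation points to a new state that belongs to the true repair.

### 4.2 The Quadratic Bound

Let $w(x)$ be one plus the number of predecessors of $x$, and let $w(B)=\sum_{x\in B}w(x)$. The *repair algorithm* starts from $A=\emptyset$ and repeats the following steps.

1. Probe the states of $S(A)$ that have not yet been probed.
2. Choose an $A$-admissible function $U$ that minimizes $w(D(U)\setminus A)$.
3. If $\mu_A(U)\le\tau$, return the function $\widehat J$ that equals $U$ on $A$ and $J$ elsewhere. Otherwise, add $D(U)$ to $A$.

**Theorem 7** *On every instance, the repair algorithm terminates and its output satisfies*

$$\|r_{\widehat J}\|\le5H\theta\qquad\text{and}\qquad\|\widehat J-V^*\|\le5H^2\theta.$$

*If there is a repair $U^*$ of size $k$, and every state of $D(U^*)$ has at most $d$ predecessors, then the number of probes is at most*

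$$|C|+(d+1)\,\frac{k(k+1)}2.$$

The counting argument is the one which bounds decision tree depth by the square of certificate complexity (Blum and Impagliazzo, 1987; see Buhrman and de Wolf, 2002). The new ingredient is Lemma 6, which derives the required overlap from contraction alone.

For $\theta=0$ the output is exact, so it can serve as the input for the next change. An arbitrary sequence of changes can thus be followed with $\sum_t O(|C_t|+(d+1)k_t^2)$ probes, where $C_t$ is the set of modified states and $k_t$ is the number of changed values at time $t$.

The proof uses only the triangle inequality. Hence the value of each state may lie in any complete metric space. This covers weighted supremum norms with known weights, vectors of action values, and the return distributions of distributional policy evaluation (Bellemare et al., 2017).

### 4.3 Reinforcement Learning from Samples

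Now suppose that transitions can only be sampled. A sample of a state and an action reveals the cost and one random successor.

**Corollary 8** *Consider a discounted MDP or zero-sum game with costs in $[0,1]$, in which every state has at most $a$ (joint) actions and at most $d$ predecessors. Let $J:\mathbb X\to[0,H]$ be within $\eta>0$ of the optimal value function before a change confined to $C$. Suppose that after the change $|J-V^*|$ exceeds $\eta$ at $k$ states. For every $\delta\in(0,1)$, there is an algorithm that, with probability at least $1-\delta$, returns a function within $16H^2\eta$ of $V^*$ and uses*

$$O\left(\big(|C|+(d+1)k^2\big)\,a\left\lceil\frac{H^2}{\eta^2}\log\frac{6na}{\delta}\right\rceil\right)$$

*samples.*

### 4.4 Further Remarks on Accuracy

The factor $H^2$ in Theorem 7 is larger than the factor $H$ in (2). It cannot be avoided.

**Proposition 9** *Let $\ell\ge1$, $H\ge2\ell$ and $\theta>0$. Suppose that an algorithm always has error less than $H^2\theta/(8\ell+4)$. Then it makes at least $2^{\ell-1}$ probes in expectation on some deterministic MDP with constant degrees, one modified state and a repair of size at most $\ell$.*

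Taking $\ell=\lceil\log^2H\rceil$ shows that, for any $c>0$, an error of $O(H^{2-c}\theta)$ cannot be guaranteed with a number of probes polynomial in $k$ and $H$.

## 5. Lower Bounds

### 5.1 The Number of Probes

**Theorem 10** *Let $\ell\ge3$ and $m=2^\ell$. In each of the classes*

1. *deterministic turn-based games with $H\le8(2\ell+1)$,*
2. *Markov chains with $H\le8(2\ell+1)m^3$,*

*there is a family of instances with the following properties. Every state has $|N(x)|\le2$ and at most three predecessors. We have $\theta=0$, the change concerns only the costs of $2m$ states, and the repair has size at most $k=10m(\ell+1)$. Every randomized algorithm that makes at most $m^2/72$ probes has error greater than $1/3$, with probability greater than $1/2$, on some member of the family.*

Thus $\Omega(k^2/\log^2k)$ probes are necessary, and Theorem 7 is optimal up to the logarithmic factor. A sample can be simulated from a probe, and the instances have $O(m^4)$ states. After an affine rescaling of the costs, the first family therefore shows that the exponent of $k$ in Corollary 8 is optimal, too.

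The construction has $m$ feedback loops with $m$ branches each. Every loop but one has a defective branch. The intact loop amplifies the change, and its signal passes through the defects and cancels the change in all the other loops. This pattern is adapted from the pointer functions of Göös et al. (2015) and Ambainis et al. (2017).

### 5.2 The Number of Backups

The iterations analyzed by Csáji and Monostori (2008) access the operator only through noisy backups. One might hope that a clever choice of states and stepsizes achieves a polynomial bound for all contractions. This is impossible even with exact backups at arbitrary points.

**Theorem 11** *For infinitely many $k$ there is a family of instances with monotone rules, $\theta=0$, $|C|=2$, $H=O(\log^2k)$, $|N(x)|\le k$, at most three predecessors per state, and a repair of size at most $k$, such that the following holds. Every randomized algorithm that uses only backups, and has error at most $1/5$ with probability at least $1/2$ on every member, needs*

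$$k^{\Omega(\log k/\log\log k)}$$

*backups in the worst case.*

On the same instances $O(k^2)$ probes suffice. In particular, the repair algorithm cannot be implemented with polynomially many evaluations of black-box rules. The proof hides a certificate at a secret address, as in the cheat sheet method of Aaronson et al. (2016).

## 6. Computationally Efficient Cases

### 6.1 Policy Evaluation

For linear rules, the search for an admissible function can be replaced by Gaussian elimination and sorting.

**Proposition 12** *Consider a Markov chain instance with $\theta=0$, a repair of size $k$, and at most $d$ predecessors per state. Then $V^*$ can be computed with $|C|+O(dk^2)$ probes and a number of arithmetic operations polynomial in $|C|$, $k$, $d$ and $\max_x|N(x)|$. Neither bound depends on $n$ or $\alpha$.*

### 6.2 MDPs with a Short Horizon

Theorem 10 uses either a long horizon or a second player. The next statement shows that one of them is needed. It combines the relaxation method for linear inequalities (Agmon, 1954), whose steps here follow the residual gradient direction (Baird, 1995), with hard thresholding.

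**Proposition 13** *Consider an MDP instance with $\theta>0$, a repair of size $k$, and constant bounds on the degrees and on the number of actions. A function with residual at most $3H\theta$ can be computed with*

$$O\big((|C|+H^4k)\log(2+\|r_J\|/\theta)\big)$$

*probes and arithmetic operations.*

At logarithmic horizon and constant accuracy, the worst-case number of probes is therefore $k^{1+o(1)}$ for one player and $k^{2-o(1)}$ for two players, when $|C|=O(k)$ and the costs are bounded.

## 7. Conclusion

We have measured the worth of an obsolete value function by the number $k$ of its entries that need correction. For every local contraction of bounded degree, $O(k^2)$ probes beyond the modified states suffice, whatever the size of the state space and the discount factor. This bound is tight up to a logarithmic factor, and it carries over to learning from samples. Backups alone cannot achieve any polynomial bound in the same generality.

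Several questions remain. The main one is whether explicitly given games can be repaired in time polynomial in $k$ and $H$. Our lower bounds concern agents that have not stored the model, so it would also be interesting to know how much preprocessing can help in games. Finally, approximate repairs lose accuracy when they are composed, and a general method that avoids this loss over long sequences of changes would be useful.

## Appendix A. Proofs

### A.1 The Upper Bound

**Proof of Lemma 5** Let $U$ be a repair. The first condition of Definition 4 is immediate. Suppose that $\mu=\mu_A(U)>\tau$, and let $x\notin A$ attain this maximum. If $x\notin S(A)$, then $x\notin C$ and $N(x)\cap A=\emptyset$. Hence

$$\mu\le|U(x)-F_x(U)|+|F_x(U)-F_x(J)|+|F_x(J)-J(x)|\le\theta+\alpha\mu+\theta.$$

This gives $\mu\le2H\theta=\tau$, a contradiction. Thus $x\in S(A)\setminus A$. ■

**Proof of Lemma 6** After exchanging $U$ and $U'$ if necessary, we may assume that $\mu=\mu_A(U)\ge\mu_A(U')$ and $\mu>\tau$. Suppose that the conclusion fails. Then at every state outside $A$ at least one of the two functions equals $J$, so $|U-U'|\le\mu$ outside $A$.

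By admissibility, some $x_0\in S(A)\setminus A$ has $|U(x_0)-J(x_0)|=\mu>0$. We then have $U'(x_0)=J(x_0)$, and therefore $|U(x_0)-U'(x_0)|=\mu$.

It follows that $\Delta=\|U-U'\|\ge\mu$ is attained at a state $x\in A\cup\{x_0\}\subseteq S(A)$. Both functions have residual at most $\theta$ there, so

$$\Delta\le|F_x(U)-F_x(U')|+2\theta\le\alpha\Delta+2\theta.$$

Thus $\mu\le\Delta\le\tau$, a contradiction. ■

**Proof of Theorem 7** A repair $U^*$ always exists, since $V^*$ is one. By Lemma 5 it is a candidate in every execution of step 2. The objective of that step takes finitely many values, so a minimizer exists.

Let $j=|D(U^*)\setminus A|$ at the start of a round. If the algorithm does not stop in this round, then $w(A)$ grows by

$$w(D(U)\setminus A)\le w(D(U^*)\setminus A)\le(d+1)j,$$

and by Lemma 6 the number $j$ decreases by at least one. Initially $j=k$. Hence there are at most $k$ such rounds, and at the end $w(A)\le(d+1)k(k+1)/2$. All probed states lie in the final set $S(A)$, whose size is at most $|C|+w(A)$.

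In the last round we have $\|\widehat J-U\|\le\tau$. For $x\in S(A)$ this gives

$$r_{\widehat J}(x)\le\theta+(1+\alpha)\tau\le5H\theta.$$

If $x\notin S(A)$, then $\widehat J$ agrees with $J$ on $\{x\}\cup N(x)$, so $r_{\widehat J}(x)=r_J(x)\le\theta$. The error bound follows from (2). ■

**Proof of Corollary 8** Let $\widehat F$ be the operator obtained by replacing each transition distribution with the empirical distribution of

$$M=\left\lceil\frac{H^2}{2\eta^2}\ln\frac{6na}{\delta}\right\rceil$$

independent samples. It is a local contraction with the same sets $N(x)$. We run the repair algorithm on $\widehat F$ with $\theta=3\eta$, and we draw the samples of a state only when it is probed.

Let $U^*$ equal $V^*$ at the $k$ exceptional states and $J$ elsewhere. The functions $J$, $U^*$ and $V^*$ take values in $[0,H]$ and do not depend on the samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical one-step expectations are accurate to $\eta$. Minima, maxima and values of matrix games are nonexpansive in their entries, so $\|\widehat FV-FV\|\le\eta$ for each of these three functions $V$.

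On this event, (2) shows that $(\widehat F,J,C,3\eta)$ is an instance and that $U^*$ is a repair of size $k$. It also shows that the fixed point of $\widehat F$ is within $H\eta$ of $V^*$. By Theorem 7 the error is at most $15H^2\eta+H\eta\le16H^2\eta$. Each probe takes at most $aM$ samples. ■

### A.2 The Lower Bounds

We use three building blocks, and all trees are complete.

- In a *broadcast tree*, which is binary, each non-root vertex has the rule $\alpha V(\text{parent})$.
- In a *min-tree* or *max-tree*, which is binary, each non-leaf vertex has the rule $\alpha\min$ or $\alpha\max$ of the values of its children.
- A *switch* $x$ has a designated parent and $N(x)=\{x,\text{parent}\}$. Its rule is $\alpha V(\text{parent})$ if it is open and $\alpha V(x)$ if it is closed. A closed switch has value zero.

Some rules will negate an input. Negations are removed by the standard dual-rail encoding. Write each rule as $G_x(V,-V)$, where $G_x$ is nondecreasing and $\alpha$-Lipschitz. On two copies of the state space, define

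$$F_{x^+}(V^+,V^-)=G_x(V^+,V^-),\qquad F_{x^-}(V^+,V^-)=-G_x(-V^-,-V^+).\tag{3}$$

This is a monotone local contraction with fixed point $(V^*,-V^*)$. In the second copy, costs change sign, minima and maxima are exchanged, and averages remain averages. A negation becomes a move to the other copy. The encoding doubles $|C|$ and the size of the repair. A probe of $x^\pm$ reveals only $G_x$, and a backup at $x^\pm$ evaluates $G_x$ at one point.

**Proof of Theorem 10** We first describe the game.

*The graph.* All indices below range over $\{1,\dots,m\}$.

- Each *head* $x_i$ is the root of a broadcast tree of depth $\ell$ with leaves $u_{ij}$.
- The head $x_i$ is also the root of a min-tree of depth $\ell$, whose leaves are the *cells* $c_{ij}$ of row $i$. A cost $b$ is added to the rule of $x_i$.
- Each *block* $B_{ir}$ is a binary tree of switches of depth $2\ell$, and the parent of its root is $u_{ir}$. Its $m^2$ leaves are labeled by the cells.
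- Each cell $c_{ij}$ has a *collector*. This is a max-tree of depth $2\ell$ with root $z_{ij}$, whose leaves are the $m^2$ block leaves labeled by $c_{ij}$.
- We set $N(c_{ij})=\{u_{ij},z_{ij}\}$. A *good* cell has the rule $\alpha V(u_{ij})$ and a *defective* cell has the rule $-\alpha V(z_{ij})$.

For the Markov chain, replace every minimum and maximum by the average. The degree bounds hold in both cases and are preserved by (3). After this encoding we have a deterministic turn-based game and a Markov chain, respectively.

Let $\lambda=1$ for the game and $\lambda=m^{-3}$ for the chain. Choose $\alpha\in(0,1)$ and $b$ so that

$$b=1-\alpha^{2\ell+1}=\lambda\alpha^{6\ell+2}.\tag{4}$$

This is possible by the intermediate value theorem. With $t=\alpha^{2\ell+1}$, Equation (4) gives $1-t\ge\lambda t^3$. Considering the cases $t\ge1/2$ and $t<1/2$, we get $1-t\ge\lambda/8$. Since $1-t\le(2\ell+1)(1-\alpha)$, we conclude that $H\le8(2\ell+1)/\lambda$.

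Before the change the heads have cost zero, so the exact value function is $J=0$. The change raises their costs to $b$, and $C$ is the set of heads.

*The instances.* Choose $j_1,\dots,j_m,i^*,r^*$ independently and uniformly. In the *reference* instance, the cells $c_{ij_i}$ are defective, all other cells are good, and all switches are closed. The *planted* instance differs from it in two ways. The defect of row $i^*$ is removed. In the block $B_{i^*r^*}$, we open the paths from the root to the leaves labeled by the remaining $m-1$ defects. The family consists of the planted instances.

*The fixed point.* In a planted instance, assign the value $1$ to $x_{i^*}$ and $0$ to the other heads. The rules of the remaining states then determine their values, so it is enough to check the equations of the heads.

All cells of row $i^*$ have value $\alpha^{\ell+1}$. The rule of $x_{i^*}$ therefore evaluates to $b+\alpha^{2\ell+1}=1$.

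In a row $i\ne i^*$ the good cells have value zero. The collector of its defect has exactly one nonzero leaf, of value $\alpha^{3\ell+1}$. This value passes through $2\ell$ levels of the collector, is negated at the cell, and passes through $\ell$ further levels to $x_i$. In the chain it is also halved at each of these $3\ell$ levels. The rule of $x_i$ thus evaluates to $b-\lambda\alpha^{6\ell+2}=0$.

The assignment is therefore $V^*$. It has at most $4m$ nonzero values in the two trees of $x_{i^*}$, and at most $5\ell+1$ for each other row along the path just described. After doubling, the repair has size at most $10m(\ell+1)$.

*The probes.* By averaging, it suffices to consider a deterministic algorithm with at most $q\le m^2/72$ probes and a random planted instance. Run the algorithm on the reference instance. This run is independent of $(i^*,r^*)$, so it probes a state of $B_{i^*r^*}$ with probability at most $q/m^2$.

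Fix a row $i$ and the defects of the other rows. Until the defect of row $i$ is found, the order in which the cells of this row are probed does not depend on $j_i$. Hence the defect is among the first $m/8$ of them with probability at most $1/8$. At most $8q/m$ rows receive more than $m/8$ probes. The defect of row $i^*$ is therefore probed with probability at most $1/8+8q/m^2$.

Consequently, the runs on the reference and planted instances coincide, except with probability $1/8+9q/m^2\le1/4$. The reference output is within $1/3$ of the planted values of the heads for at most one choice of $i^*$. The success probability is at most $1/4+1/m<1/2$. ■

**Proof of Proposition 9** Take a single head $x$ with its broadcast tree, its min-tree and $2^\ell$ good cells, and omit the blocks and collectors. Include each cell in its own set $N(\cdot)$. Let $b=\alpha^\ell H\theta$, $J=0$ and $C=\{x\}$. This is a deterministic MDP. Since $\alpha^\ell\ge1-\ell/H\ge1/2$, it has

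$$V^*(x)=\frac{b}{1-\alpha^{2\ell+1}}\ge\frac{H^2\theta}{4\ell+2}.$$

Now give one uniformly random cell $c$ the rule $-\theta+\alpha V(c)$. We have $r_J(c)=\theta$, so this is again an instance with $C=\{x\}$. Its fixed point equals $-H\theta$ at $c$ and $b-\alpha^\ell H\theta=0$ at $x$. It is nonzero only at $c$ and at the $\ell-1$ states between $c$ and $x$.

No output is accurate enough for both instances, so the algorithm must probe $c$ before it stops. This takes at least $2^{\ell-1}$ probes in expectation. ■

**Proof of Theorem 11** Let $s$ be a large integer, and put

$$h=s^2,\qquad b=2^s+1,\qquad t=\lfloor s/\log_2s\rfloor.$$

*The reference instance.* The *address tree* is binary and has depth $h$. The change turns the rule of its root from the constant $0$ into the constant $1$. Every other vertex $u$ of this tree has the rule

$$\max\big\{0,\ \min\{\alpha V(\text{parent of }u),\ \tfrac12+\alpha V(z_u)\}\big\}.\tag{5}$$

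Here $z_u$ is the root of a separate $b$-ary *voting tree* of depth $t$. The rule of a non-leaf voting vertex is $\alpha$ times the median of its children. The leaves of the voting trees are the cells. Let $M$ be their total number, and let $h'=\lceil\log_2M\rceil=O(s^2)$.

Each leaf of the address tree is the parent of the root of a block. A block is a binary tree of switches of depth $h'$, with a distinct leaf assigned to each cell. Each cell has a collector, which is a max-tree of depth $h$ over the $2^h$ block leaves assigned to it. The rule of a cell is $\alpha$ times the value of the root of its collector. All switches are closed.

Let $\Lambda=2h+h'+t+3$ and $\alpha=2^{-1/\Lambda}$, so that $H=O(s^2)$. Before the change, the fixed point is $J=0$.

*The planted instances.* Choose a leaf $v^*$ of the address tree uniformly. Call the non-root vertices on the path to $v^*$ *positive*, and call their siblings *negative*. For each non-leaf voting vertex $y$, choose independently a uniform $h$-element subset $P_y$ of its children.

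Mark $z_u$ whenever $u$ is positive or negative, and recursively mark the members of $P_y$ for each marked non-leaf $y$. Then make three modifications.

- At each marked non-leaf $y$, clip the median to the interval $[\min_{P_y}V,\max_{P_y}V]$ before multiplying it by $\alpha$. The rule remains nondecreasing and $\alpha$-Lipschitz.
- Negate the rule of every marked cell in the voting tree of a negative vertex.
- In the block of $v^*$, open the paths to the leaves assigned to marked cells.

*The fixed point.* Give the value $\alpha^j$ to the vertex of depth $j$ on the path to $v^*$, and zero to the other address vertices. The other values are then determined.

Unmarked voting vertices have only unmarked descendants, so their values are zero. A marked cell has value $\pm\alpha^{2h+h'+2}$, according to the sign of its address vertex. At a marked non-leaf $y$ all members of $P_y$ have the same value, and the clipping selects it. Hence $\alpha V(z_u)=\pm\alpha^\Lambda=\pm1/2$ for positive and negative $u$, respectively.

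Rule (5) now gives $\alpha^j$ on the path and zero at the negative vertices. It also gives zero at the remaining address vertices, whose parents have value zero. The assignment is therefore $V^*$.

There are $2h\cdot h^t\le2h\cdot2^{2s}$ marked cells, and each accounts for $O(s^2)$ nonzero values. After the encoding (3), the repair has size at most $k=2^{3s}$ for large $s$. We let each cell depend on both copies of the root of its collector, so that the graph is common to all instances. The stated degree bounds hold.

*The backups.* Fix a deterministic algorithm and consider its first $q$ backups on the reference instance. These are fixed queries. We bound the probability that one of them has a different answer in the planted instance.

- At an address vertex or a non-leaf vertex of a collector, the probability is zero.
- At a switch it is at most $2^{-h}$.
- At a cell it is at most $(h/b)^t$, since the cell must be marked.
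- At a non-leaf voting vertex $y$, the set $P_y$ must lie entirely above or entirely below the median of the queried values, strictly in either case. Each side contains fewer than half of the children, so the probability is at most $2^{1-h}$.

All these probabilities are at most $p=2^{-\Omega(s^2/\log s)}$. Moreover, $V^*(v^*)\ge1/2$, and $V^*$ vanishes at the other leaves of the address tree. The reference output is thus accurate to $1/5$ for at most one $v^*$.

The success probability with $q$ backups is at most $qp+2^{-h}$. By averaging, the same holds for randomized algorithms. Success probability $1/2$ therefore requires $q\ge2^{\Omega(s^2/\log s)}=k^{\Omega(\log k/\log\log k)}$. ■

### A.3 The Efficient Cases

**Proof of Proposition 12** The difference $E=V^*-J$ has $k$ nonzero entries and satisfies $E=f+\alpha PE$, where $P$ is the transition matrix and $f=FJ-J$ vanishes outside $C$. Given $A$, eliminate the variables of $A$. This gives

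$$E(x)=b_x+\sum_{y\notin A}q_{xy}E(y)\qquad(x\notin A).\tag{6}$$

Here $q_{xy}$ is the discounted probability that $y$ is the first state outside $A$ visited at a positive time, starting from $x$. Thus $q_{xy}\ge0$ and $\sum_yq_{xy}\le\alpha$. For $x\in S(A)\setminus A$ the coefficients can be computed from the probed rules. For $x\notin S(A)$ we have $b_x=0$.

System (6) has a unique solution, so all $b_x$ vanish exactly when $E$ vanishes outside $A$. In that case we solve the equations on $A$ and stop.

Otherwise, suppose that we know an integer $\kappa\ge k$. Let $Y_x$ index the $\kappa$ largest positive coefficients $q_{xy}$, or all of them if there are fewer. Put

$$t_x=1-\sum_{y\in Y_x}q_{xy}>0.$$

Choose $\hat x\in S(A)\setminus A$ that maximizes $|b_x|/t_x$, and add $\{\hat x\}\cup Y_{\hat x}$ to $A$.

We claim that this set contains a state where $E\ne0$. Let $\mu=\max_{x\notin A}|E(x)|>0$ be attained at $x$. Since $E$ has at most $\kappa$ nonzero entries, (6) gives $\mu\le|b_x|+\mu(1-t_x)$. Hence $|b_x|\ge\mu t_x>0$, so $x\in S(A)$ and $|b_{\hat x}|\ge\mu t_{\hat x}$. If $E$ vanished on $\{\hat x\}\cup Y_{\hat x}$, then (6) would give

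$$|b_{\hat x}|\le\mu\Big(\alpha-\sum_{y\in Y_{\hat x}}q_{\hat xy}\Big)<\mu t_{\hat x},$$

a contradiction. Thus at most $k$ enlargements occur.

As $k$ is unknown, we try $\kappa=1,2,4,\dots$, each time starting from $A=\emptyset$ and allowing $\kappa$ enlargements. The stopping test is valid for every $\kappa$. In total $O(k^2)$ states are added, and each round consists of Gaussian elimination and sorting on the probed rules. ■

**Proof of Proposition 13** Let $U^*$ be a repair of size $k$. A *stage* with parameter $\gamma\ge\theta$ repeats the update $V\leftarrow V-\gamma v/2$, where $v$ is chosen as follows and $e_x$ denotes the unit vector of $x$.

1. If $V(x)-F_x(V)>2\gamma$ for some $x$, take a minimizing action $a$ and put $v=e_x-\alpha p(\cdot\,|\,x,a)$.
2. Otherwise, if $F_x(V)-V(x)>3H\gamma$ for some $x$, put $v=-e_x$.
3. If neither case applies, end the stage.

In the first case, $\langle v,V\rangle-g(x,a)>2\gamma$, while $\langle v,U^*\rangle-g(x,a)\le U^*(x)-F_x(U^*)\le\gamma$.

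In the second case, $V\le FV+2\gamma$ everywhere. Iterating this inequality gives $V\le V^*+2H\gamma\le U^*+3H\gamma$. Therefore

$$V(x)<F_x(V)-3H\gamma\le F_x(U^*)+3\alpha H\gamma-3H\gamma\le U^*(x)-2\gamma.$$

In both cases $\langle v,V-U^*\rangle>\gamma$ and $\|v\|_2^2\le2$. Each update thus decreases $\|V-U^*\|_2^2$ by at least $\gamma^2/2$.

At the end of a stage $\|r_V\|\le3H\gamma$, so $\|V-U^*\|\le4H^2\gamma$ by (2). If $\gamma=\theta$, return $V$. Otherwise, reset $V(x)$ to $J(x)$ wherever $|V(x)-J(x)|\le4H^2\gamma$. After the reset, $V$ agrees with $U^*$ outside $D(U^*)$ and is within $8H^2\gamma$ of it everywhere. The next stage, with parameter $\gamma/2$, therefore makes at most $512H^4k$ updates.

Start from $V=J$ and $\gamma=2^j\theta$, where $j\ge0$ is the least integer with $\gamma\ge\max_{x\in C}r_J(x)$. The first stage makes no updates, and there are $j+1$ stages in all.

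Only states of $C$, states where $V\ne J$, and predecessors of the latter can have residual greater than $\theta$. Lists of the states that satisfy the two update conditions can therefore be built in $O(|C|+k)$ operations per stage and maintained in $O(1)$ operations per update. The resets are charged to the updates and to the at most $k$ entries carried over from the previous stage. ■
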